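# Perfect sampling of sparse biochemical networks at large volume, with an overhead set by the unstable core

Claude

*Autonomous unpublished manuscript*

*Methodology article*

## Abstract

**Background:** The DCFTP-SSA of Hemberg and Barahona samples exactly from the stationary distribution of the Master Equation (ME) for uni-molecular networks with (anti-)monotone propensities. They left open the treatment of bimolecular reactions, and whether a guarantee of stationarity remains affordable as the network grows.

**Results:** We consider networks of $n$ species in a volume $V$. Each species takes part in boundedly many reactions and is degraded, a linear mass bound holds, and all fluxes are of order $V$ after a transient. Bimolecular reactions and feedback of either sign are allowed. A *core* is a set of $k$ species such that the deterministic rate equation uniformly damps perturbations of all the other species within a fixed time. Given a core, and for $V\ge C(k+\log 2n)^8$, we sample exactly from the untruncated stationary distribution at expected cost at most $CV^{Ck}\,nV(t_{\rm mix}+\log nV)$. Here $C$ depends only on the constants in the assumptions, and the mixing time $t_{\rm mix}$ need not be known. For uniformly monostable networks, $k=0$ and the cost is $O(nV\log nV)$. On one such network the DCFTP-SSA needs time exponential in $V$.

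**Conclusion:** In this class, the overhead of perfect sampling is controlled by the size of the core, however many species surround it and whatever the signs of their interactions.

## Background

Fluctuations in molecule numbers are commonly modelled with the Master Equation (ME). Gillespie's Stochastic Simulation Algorithm (SSA) [1] generates its paths exactly, but does not say when they have reached the stationary distribution $\pi$. Direct truncation of the ME [2] requires a number of states that is exponential in the number of species.

Coupling From The Past (CFTP) [3] removes the need to guess a burn-in time. Hemberg and Barahona [4,5] combined the SSA with dominated CFTP [6] and the cross-over scheme of [7]. Their DCFTP-SSA covers uni-molecular birth-death networks with sub-linear, (anti-)monotone propensities. They noted that a reaction $A+B\to C$ leaves them with neither a partial order nor a dominating process. They also found a moderate overhead in simulations, without proving a bound.

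Later work addresses parts of this problem:

- Mueller and Corcoran [8] apply CFTP to other reaction networks and report long coupling times on larger ones.
- Bounding chains [9] dispense with monotonicity. Away from weak interactions, they are limited by loose envelopes and by the spreading of small discrepancies [10].
- Göbel *et al* [11] turn any finite chain with a *known* mixing bound into a perfect sampler. Their bound loses a factor of at least the logarithm of the number of states.
- Convergence rates are known for special classes of networks [12,13], and for a fixed network near a stable equilibrium [14].

Here we give a perfect sampler that needs no partial order, detailed balance, truncation or mixing bound. Under assumptions (a)–(d) below, and for $V\ge C(k+\log 2n)^8$, its cost is at most $CV^{Ck}$ times that of one SSA run of length $t_{\rm mix}+\log nV$ (Theorem 9). The $k$ species of the core may be multistable, oscillatory or chaotic.

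The construction draws on several earlier ideas. Paths share their reaction clocks, as in [15]. Sets of paths are enclosed using the signed linearized flow, as in validated numerics [16]. Small discrepancies are removed by a variant of Wilson's multishift coupler [17]. We keep lists of boxes, as in [18], and count them by a covering argument from the theory of attractors [19]. Cores are related to the determining nodes of [20]. The main new step shows that rounding the Poisson clocks makes the enclosures contract all the way to single states, uniformly in $n$.

## Preliminaries and definitions

### Coupling From The Past (CFTP)

Let $\Psi_1,\Psi_2,\dots$ be independent random maps that preserve $\pi$, with $\Psi_1$ the most recent. CFTP seeks an $m$ for which $\Psi_m$ sends every state that a stationary path could then occupy to a single state $x$. It returns $\Psi_1\circ\dots\circ\Psi_{m-1}(x)$. We prove the exactness of our version directly.

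### Stochastic Simulation Algorithm (SSA)

**Definition 1 (Reaction network)** *A network has $n$ species and reactions $r$ with stoichiometries $\nu_r\in\mathbb Z^n\setminus\{0\}$ and propensities $\Phi_r(x)=V\lambda_r(x/V)$. Each $\lambda_r:\mathbb R_+^n\to\mathbb R_+$ is twice continuously differentiable. We require $\Phi_r(x)=0$ if $x\in\mathbb N^n$ and $x+\nu_r\notin\mathbb N^n$, and $\lambda_r(z)=0$ if $z_i=0$ and $\nu_{ri}<0$. The rate equation is $\dot z=F(z)=\sum_r\nu_r\lambda_r(z)$, with flow $\phi_t$.*

The $\lambda_r$ may depend on $V$. Homodimerization is therefore included, through a smooth non-negative interpolation of $x(x-1)$.

Given independent unit Poisson processes $Y_r$, called *clocks*, the solution of

$$X^x(t)=x+\sum_r\nu_rY_r(a_r^x(t)),\qquad a^x_r(t)=\int_0^t\Phi_r(X^x(s))\,ds \tag{1}$$

is an SSA path started at $x$ [21, Chapter 6]. It can be generated event by event with a priority queue [22].

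We charge unit cost for a real arithmetic operation or elementary function, a standard random variable, an evaluation of $\lambda_r$ or its gradient, and a queue operation. Under the assumptions below, an SSA run of length $t$ costs of order $nVt$.

Throughout, $\|\cdot\|$ is the maximum norm. Absolute values and inequalities for vectors and matrices are entrywise.

## Proof of perfect sampling for networks with a core

### Assumptions on the reaction network

A reaction $r$ *involves* species $i$ if $\nu_{ri}\neq0$ or $\lambda_r$ depends on $z_i$. Fix $K\ge2$ and $T\ge1$.

**(a) Locality and degradation.** Each reaction involves at most $K$ species, each species is involved in at most $K$ reactions, and $|\nu_{ri}|\le K$. Each $\lambda_r$ and its first and second partial derivatives are bounded by $K(1+\|z\|)^K$. Each species has a reaction $S_i\to\varnothing$ whose rate is positive when $z_i>0$.

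**(b) Mass bound.** There are $\kappa,b\in[1/K,K]$ and a matrix $H\ge0$ with $\|z\|\le\|Hz\|\le K\|z\|$ for $z\ge0$. The reactions split into a set $\mathcal R_1$, on which $\lambda_r(z)\le K(1+\|z\|)$, and a set $\mathcal R_2$, on which $H\nu_r\le0$. For every row $\alpha$ and every $z\ge0$,

$$\sum_{r\in\mathcal R_1}(H\nu_r)_\alpha\lambda_r(z)\le\kappa\,(b-\|Hz\|)+K\big(\|Hz\|-(Hz)_\alpha\big).$$

Put $\mathcal B=[0,2b]^n$.

**(c) Basal activity.** $\lambda_r(\phi_t(z))\ge1/K$ for all $r$, all $z\in\mathcal B$ and all $t\ge T$.

**(d) Core.** There is a set $\mathcal C$ of $k$ species such that, for every $z\in\mathcal B$, the matrix $|D\phi_T(z)|$ with the columns in $\mathcal C$ deleted has all row sums and column sums at most $1/8$.

Typically a row of $H$ counts one subunit in all its free and bound forms. Binding, unbinding and annihilation then belong to $\mathcal R_2$. Translation is accommodated by giving mRNA a large weight. Assumption (d) always holds with $k=n$, so its role is to define the parameter $k$.

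Let $\Omega=V\mathcal B\cap\mathbb N^n$. We write $t_{\rm mix}$ for the first time at which the law of the SSA is within $1/4$ of $\pi$ in total variation, from every state of $\Omega$. We also put

$$\mu(x)=(\|Hx\|-bV)^+,\qquad\Omega_0=\{x\in\mathbb N^n:\mu(x)\le bV\}\subseteq\Omega .$$

Constants $C,c$ depend only on $K$ and $T$. We fix $\delta>0$, small in terms of $K$ and $T$, with $T/\delta$ an integer. Constants $C_\delta,c_\delta$ may also depend on $\delta$. We assume $V\ge C_\delta(k+\log 2n)^8$, which makes $(k+\log nV)V^{-1/8}$ as small as we wish. Set

$$\epsilon=\delta^2,\quad h=\lceil3\epsilon^{-1}\log nV\rceil,\quad L=\lceil h/\epsilon\rceil,\quad L_*=\lceil V^{1/4}\rceil,\quad\Lambda=\frac{\delta V}{2K}.$$

Let $L_i=L_*$ for $i\in\mathcal C$ and $L_i=L$ otherwise. Then $h+L+L_*\le\epsilon V$.

### Blocks and rounded clocks

Time is divided into independent *blocks*. Each has fresh clocks and a duration $\tau=T+\delta U$, where $U\sim U(0,1)$ is independent of everything else. A *plain* block maps $x$ to $X^x(\tau)$ by Eq. (1).

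In a *rounding* block, the clock $Y_i$ of the degradation of species $i$ is adjusted according to $x_i$. Let $p$ be the Poisson($\Lambda$) mass function and $N_i=Y_i(\Lambda)$. Partition $\mathbb N$ into consecutive intervals of $L_i$ integers, and let $I_i$ be the one containing $N_i$. Declare $i$ *active* with probability $\min_{I_i}p/p(N_i)$. If $i$ is active, let $N_i(m)$ be the element of $I_i$ congruent to $N_i+m$ modulo $L_i$. Otherwise let $N_i(m)=N_i$.

List the points of $Y_i$ in $[0,\Lambda]$ in random order, and extend the list with independent uniform points. The path from $x$ uses the first $N_i(x_i)$ points of the list, together with the points of $Y_i$ beyond $\Lambda$. Write $Y^x_r$ for the clocks used by this path, and put $Q_i(m)=m-N_i(m)$. In a plain block, $Y_r^x=Y_r$ and $Q_i(m)=m$.

**Lemma 2 (Rounding)** *In a rounding block:*

1. *For each $x$, the $Y^x_r$ are independent unit Poisson processes, and $Y_i^x$ differs from $Y_i$ by fewer than $L_i$ points.*
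2. *$Q_i$ is non-decreasing. For $m,w\in\mathbb N$, the increment $\tilde w=Q_i(m+w)-Q_i(m)$ has mean $w$ and is at most $w+L_i$. It is a multiple of $L_i$ if $i$ is active, and equals $w$ otherwise.*
3. *Species $i$ is inactive with probability at most $2L_i/\sqrt\Lambda$.*

**Proof** Given $I_i$ and that $i$ is active, $u=N_i-\min I_i$ is uniform on $\{0,\dots,L_i-1\}$. A cyclic shift preserves this law, so $N_i(m)$ is Poisson($\Lambda$). It is independent of the list, which proves 1.

For active $i$ we have $Q_i(m)=L_i\lfloor(u+m)/L_i\rfloor-N_i$, which gives 2.

The probability in 3 is at most $L_i\sum_I(\max_Ip-\min_Ip)$. By unimodality this is at most $2L_i\max p\le2L_i/\sqrt\Lambda$. □

Each individual path is thus an exact SSA path.

### Domination

**Lemma 3 (Mass bound)** *Suppose that $|Y^x_r(a)-a|\le\epsilon a+\xi$ for all $r$, as far as the path from $x$ reads its clocks. Then*

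$$\sup_{t\le T+1}\|X^x(t)\|\le C(\|x\|+V+\xi),\qquad\mu(X^x(\tau))\le\theta\mu(x)+C(\epsilon V+\xi),$$

*where $\theta=e^{-1/(2K)}$.*

**Proof** Work up to a time $t\le T+1$ before any explosion, and let $m^*$ be the supremum of $\|HX^x\|$ until then. The vector $\zeta=\sum_{\mathcal R_1}H\nu_r(Y^x_r(a^x_r)-a^x_r)$ has norm at most $\zeta^*=C(\epsilon(V+m^*)+\xi)$.

The process $m=HX^x-\zeta$ jumps only downwards. Between jumps, (b) gives

$$\dot m_\alpha\le\kappa(bV-m_\alpha)+C\zeta^*$$

for any row $\alpha$ at which $m$ is maximal. Hence, for $s\le t$,

$$\|HX^x(s)\|-bV\le e^{-\kappa s}(\|Hx\|-bV)+C\zeta^* .$$

Since $\epsilon$ is small, taking the supremum gives $m^*\le C(\|x\|+V+\xi)$. This excludes explosion. Substituting back, and using $e^{-\kappa}+C\epsilon\le\theta$, gives the second bound. □

The same argument without noise shows that $\phi_t(\mathcal B)$ is bounded by $C$ for all $t\geq0$.

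We dominate the clocks rather than the molecule numbers. Put $\epsilon_1=\epsilon/5$, and divide each clock into the cells $[\epsilon_1^2Vl^2,\epsilon_1^2V(l+1)^2)$, $l\ge0$. Number the blocks before a block boundary $s$ by their *lag* $j=0,1,\dots$. Call $s$ *calm* if, for all $j$ and $l$, every clock of the block at lag $j$ satisfies

$$\big|\text{count in cell }l-\epsilon_1^2V(2l+1)\big|\le\epsilon_1^3V(2l+1+j). \tag{2}$$

**Lemma 4 (Domination)** *With $\rho=e^{-c_\delta V}$:*

1. *A block violates (2) at lag $j$ with probability at most $\rho^{j+1}$.*
2. *If $s$ is calm, a path that is at $x$ exactly $m\ge1$ blocks earlier, with $\theta^{m-1}\mu(x)\le bV$, lies in $\Omega_0$ at $s$.*
3. *The ME has a unique stationary distribution $\pi$. The SSA converges to it from every state, and $\pi(\Omega_0)\ge1-2\rho$.*
4. *For each block there is a random variable, of $L^2$ norm at most $C_\delta nV$, that bounds the cost of running through it any path started in $\Omega$ at or before its beginning.*

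**Proof** A Poisson variable of mean $m$ deviates from it by $t$ with probability at most $2e^{-t^2/(2m+2t)}$. So a cell violates (2) with probability at most

$$q_{l,j}=2\exp\big(-\epsilon_1^4V(2l+1+j)/4\big).$$

Summing over $l$ and over the $O(n)$ clocks proves 1.

Let $a$ lie in cell $l$. Summing (2), and using $\epsilon_1^2Vl^2\le a$, we get

$$|Y_r(a)-a|\le\epsilon_1^3V(l+1)(l+1+j)+\epsilon_1^2V(2l+1)\le\epsilon a+\epsilon(1+j^2)V. \tag{3}$$

Rounding adds at most $\epsilon V$. Iterating Lemma 3 bounds $\mu$ at time $s$ by

$$\theta^m\mu(x)+C\epsilon V\sum_j\theta^j(1+j^2)\le\theta bV+C\epsilon V\le bV.$$

This proves 2.

Let $\xi=\sup_{r,a}(|Y_r(a)-a|-\epsilon a)$. By part 1 and Eq. (3), each moment of $\xi/V$ is bounded by a constant. Taking expectations in Lemma 3 gives a Foster drift condition outside a finite set. The empty state is reachable from every state by (a), so existence, uniqueness and convergence follow. Applying 2 to a stationary path, with $m\to\infty$, gives the bound on $\pi(\Omega_0)$.

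By Lemma 3, all the paths in 4 are bounded during the block by $V\Theta$, where $\Theta=C(1+\sum_j\theta^j\xi_j/V)$. Here $\xi_j$ refers to the block $j$ steps earlier. Each such path has at most $CnV\Theta^K$ events, and $\Theta$ has bounded moments. □

Although calmness concerns infinitely many cells, it can be decided exactly, in the spirit of [23]. Attach to each cell an auxiliary unit Poisson process with first point $E$. Generate the count of the cell by inversion from $e^{-E}$, listing the possible values by increasing distance from the mean. The cell can violate (2) only if $E\le2q_{l,j}$.

The intervals $[0,2q_{l,j}]$ have summable lengths, geometric in $l$ and $j$. We can therefore draw all auxiliary points in them directly, retaining whatever was drawn in portions inspected earlier. Only the finitely many cells that receive a point need checking, so the cost of a test has $L^2$ norm at most $C_\delta V$. Any other $E$ is drawn when needed, by lack of memory. The clock points are then placed uniformly in their cell.

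### Enclosing a box of paths

Choose $A\le C$ so that the first bound of Lemma 3, with $x\in\Omega$ and $\xi\le V$, forces $a_r^x(T+1)<AV$. Call a block *regular* if

$$|Y_r(a')-Y_r(a)-(a'-a)|\le\epsilon(a'-a)+h\quad\text{for all }r\text{ and }0\le a\le a'\le2AV. \tag{4}$$

This can be checked at cost $O(nV)$, and it does not involve $U$.

**Lemma 5 (Regular blocks)** *A block is regular with probability at least $1-1/(nV)$. A regular block maps $\Omega_0$ into $\Omega_0$, and for all $x\in\Omega$ and $t\le T+1$,*

$$a_r^x(t)<AV,\qquad\|X^x(t)/V-\phi_t(x/V)\|\le C\epsilon.$$

**Proof** A violation of (4) implies one with $a$ an integer and $h$ replaced by $h-2$. For fixed $r$ and $a$, the exponential martingales with parameters $\pm\epsilon$ bound its probability by $2e^{-\epsilon(h-2)}$. A union bound proves the first claim.

Next apply Lemma 3 with $\xi=\epsilon V$, up to the first time some $a_r^x$ reaches $AV$. By the choice of $A$, this time exceeds $T+1$. The invariance of $\Omega_0$ follows as in Lemma 4. The last bound is Gronwall's inequality, since by (a) $F$ is $C$-Lipschitz in the maximum norm on the region visited. □

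Join each reaction to the species it involves, and let $d$ be distance in the resulting graph. Put $\sigma=(2K)^{-2}$, so that $\sum_u\sigma^{d(u,j)/2}\le2$ for every $j$. For $v\in\mathbb R_+^n$ and any species or reaction $u$, define

$$\bar v_u=\max_j\sigma^{d(u,j)}v_j .$$

Then $\|\bar v\|=\|v\|$ and $\|\bar v\|_1\le2\|v\|_1$.

Call a non-negative function on the graph *tame* if its values at adjacent vertices differ by a factor of at most $1/\sigma$. Each $\bar v$ is tame. Tameness is preserved by sums, positive multiples and minima with constants. If $g>0$ is tame, then $DF$ has norm at most $C$ for the weighted norm $\max_i|x_i|/g_i$, on the region visited.

A *box* is a set $\{x:y\le x\le y+w\}\subseteq\Omega$, with corner $y$ and widths $w\in\mathbb N^n$. It is *settled* if $\|w\|\le\delta V$ and $y/V$ lies within $2\delta$ of $\bigcup_{t\ge T}\phi_t(\mathcal B)$.

**Lemma 6 (Enclosure)** *Consider a regular block and a settled box. Put $G=D\phi_T(y/V)$ and*

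$$\tilde w_i=Q_i(y_i+w_i)-Q_i(y_i),\qquad v=\tilde w+\delta w,\qquad g=\delta(\bar v+\bar w)+\min(\bar v,h).$$

*From the clocks and the single path $X^y$ one can compute, at cost $C_\delta nV$, a vector $R$ such that $|X^x(\tau)-X^y(\tau)|\le R$ for every $x$ in the box. It satisfies*

$$R\le|G|\tilde w+C(g+h),\qquad\mathbb E_UR\le|G|\tilde w+Cg, \tag{5}$$

*where $\mathbb E_U$ averages over $U$ only.*

**Proof** On a connected component where $w=0$ all the paths agree, so we may assume $\bar v>0$. By Lemma 5 and (c), the rescaled paths from the box stay within $C\delta$ of $\phi_t(y/V)$, and their propensities lie in $[V/2K,CV]$. In particular, $a_r^x(t)\ge\Lambda$ for $t\ge\delta$.

Fix $x$ in the box. Put $q=Q(x)-Q(y)$, so that $0\le q\le\tilde w$, and let $\Delta_r=a^x_r-a^y_r$. Then

$$X^x-X^y=u+\sum_r\nu_r(\Delta_r+\zeta_r),\qquad\zeta_r=Y^y_r(a_r^x)-Y_r^y(a_r^y)-\Delta_r, \tag{6}$$

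where $u_i=x_i-y_i-[Y_i^x(a_i^x)-Y_i^y(a_i^x)]$. The point sets of $Y_i^x$ and $Y_i^y$ are nested. So $u_i(t)$ lies between $x_i-y_i$ and $q_i$, and it equals $q_i$ for $t\ge\delta$.

*Step 1: time averaging.* Let $n_r(t,E)$ count the points of $Y^y_r$ in $[0,2AV]$ within distance $E$ of $a_r^y(t)$. For every time interval $I\subseteq[0,T+\delta]$ of length $\delta$,

$$\int_In_r(t,E)\,dt\le C\delta E. \tag{7}$$

If $E>\delta V$, this holds because (4) gives $n_r\le CE$. If $E\le\delta V$, the points counted during $I$ lie in an interval of length $C\delta V$, so there are at most $C\delta V$ of them. Each is counted for a time of at most $4KE/V$.

*Step 2: a crude bound.* Let $\beta_l$ be the least number such that $|\Delta_r(t)|\le\beta_l\bar v_r$ for all $r$ and all $t\le l\delta$. By (a) and (6),

$$|\dot\Delta_r|\le C\sum_{d(i,r)=1}|u_i|+C\sum_{d(r',r)\le2}n_{r'}(t,|\Delta_{r'}|).$$

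The integral of $|u|$ is at most $v$ over $[0,\delta]$, and at most $\delta v$ over each later step. By (7) and tameness,

$$\beta_1\le C+C\delta\beta_1,\qquad\beta_{l+1}\le\beta_l+C\delta+C\delta\beta_{l+1}\quad(l\ge1).$$

Hence $|\Delta_r|\le C_1\bar v_r$ on $[0,T+\delta]$, with $C_1$ independent of $\delta$ and $x$.

*Step 3: the noise.* For $t\ge\delta$, define

$$\omega_r(t)=\sup\big\{|Y_r(a)-Y_r(a_r^y(t))-a+a_r^y(t)|:\ a\ge\Lambda,\ |a-a_r^y(t)|\le C_1\bar v_r\big\}.$$

This does not depend on $x$. Rounding leaves the increments beyond $\Lambda$ unchanged, so $|\zeta_r|\le\omega_r$.

By (4), $\omega_r\le\epsilon C_1\bar v_r+h$. By (7), its average over any time interval of length $\delta$ is also at most $C\bar v_r$. That average is therefore at most $Cg_r$, and in particular $\mathbb E_U\omega_r(\tau)\le Cg_r$. On $[0,\delta]$, Eq. (7) gives $\int|\zeta_r|\le C\delta\bar v_r\le Cg_r$.

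*Step 4: linearization.* Let $s=q+\sum_r\nu_r\Delta_r$. Steps 2 and 3, together with $\int|u-q|\le\delta(w+\tilde w)$, give

$$|s|\le C\bar v,\qquad\int_0^{T+\delta}|X^x-X^y-s|\,dt\le Cg.$$

Now $\dot s=\mathcal J(t)(X^x-X^y)$, where $\mathcal J(t)$ is the average of $DF$ over the segment joining the rescaled paths. Its entries are within $C\delta$ of those of $DF(\phi_t(y/V))$. Consequently, for $t\le T+\delta$,

$$\Big|s(t)-q-\int_0^tDF(\phi_{t'}(y/V))\,s(t')\,dt'\Big|\le Cg .$$

Gronwall's inequality in the $g$-weighted norm yields $|s(T)-Gq|\le Cg$. The same display gives $|s(\tau)-s(T)|\le Cg$.

*Step 5: computation.* Let $\hat G$ be the time-ordered product of the matrices $I+\delta\,DF(X^y(l\delta)/V)$ for $0\le l<T/\delta$. It has at most $C_\delta$ non-zero entries per row. The error bound for Euler's method, in the $\bar v$-weighted norm, gives $|\hat G-G|\bar v\le C\delta\bar v$. For a suitable constant $C_2$, the vector

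$$R=|\hat G|\tilde w+C_2g+\sum_r|\nu_r|\,\omega_r(\tau)$$

therefore has all the stated properties. The envelopes $\bar v$ and $\bar w$ are found by a shortest-path search. □

The absolute value in (5) is taken after propagation over a whole block, so negative feedback has had time to act. The remaining obstacle is the term $\min(\bar v,h)$: noise can amplify discrepancies of a few molecules. Rounding removes almost all such discrepancies while preserving the mean width.

### Compression

A *compression stage* is a fixed sequence of $J=J_1+J_2$ blocks, through which we carry a list of boxes. The list starts as $\{\Omega\}$, with $W=2bV$.

*Coarse rounds* use plain blocks and continue while $W>L$. Cut each core side of each box into at most $\lceil1/\delta\rceil$ intervals of width at most $\delta W$. Replace each resulting piece, with corner $y$, by $\{x\in\Omega:\|x-X^y(\tau)\|\le W/4\}$. Then halve $W$. There are $J_1\le C\log V$ such rounds, leaving at most $M_0=\lceil1/\delta\rceil^{kJ_1}$ boxes.

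*Fine rounds* use rounding blocks, and there are $J_2=\lceil\log_2(1000nLM_0)\rceil$ of them. Cut each core side $i$ into the level sets of $Q_i$, so that $\tilde w=0$ on the core. Replace each piece by $\{x\in\Omega:|x-X^y(\tau)|\le R\}$, with $R$ from Lemma 6.

Put $M=1000M_0V^k$. The stage *fails*, and the list is abandoned, if a block is irregular or a round would create more than $M$ pieces. It also fails if some final width is non-zero. Note that

$$M\le1000V^{C_\delta k},\qquad J\le C_\delta(k\log V+\log nV).$$

**Lemma 7 (Compression)** *A stage succeeds with probability at least $0.997$. On success, the list consists of at most $M$ states of $\Omega$ and contains the image of $\Omega_0$. If $k=0$, it is a single state.*

**Proof** Suppose the blocks are regular. By Lemma 5, paths from $\Omega_0$ lie in $\Omega$ at the end of every block, so intersecting with $\Omega$ loses none of them. The same lemma shows that a box is settled if it lies in a cube of side $\delta V$ centred at an endpoint $X^y(\tau)$.

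In a coarse round we must show that $\|X^x(\tau)-X^y(\tau)\|\le W/4$ on each piece. If $W>\delta V$, Lemma 5, (d) and the convexity of $\mathcal B$ give the bound $W/8+C\delta W+C\epsilon V$. If $L<W\le\delta V$, the piece is settled, and (5) and (d) give $W/8+C\delta W+Ch$. Both bounds are at most $W/8+C\delta W\le W/4$.

In a fine round, $\|w\|\le L$ implies $\|\tilde w\|\le2L$ on each piece. Then

$$2\|R\|\le L/2+C(\delta L+h)\le L.$$

So the boxes remain settled, and Lemma 6 applies throughout. This proves the covering claim.

Now fix a box with widths $w$ entering a fine round, and let $Z$ be its number of pieces. By Lemma 2, each core side is cut into at most $1+\chi$ intervals on average, where

$$\chi=L/L_*+2LL_*/\sqrt\Lambda\le C_\delta V^{-1/4}\log nV .$$

The sides are cut independently, so $\mathbb EZ\le e^{k\chi}\le3/2$. Our assumption on $V$ also gives $\chi J_2\le\log V$.

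All pieces have the same $\tilde w$, and their widths are at most $w$. If $j\notin\mathcal C$ is active, then $\tilde w_j$ is either zero or at least $L\ge h/\delta^2$. Hence

$$\min(\sigma^{d(u,j)}\tilde w_j,h)\le\big(\sigma^{d(u,j)}\tilde w_jh\big)^{1/2}\le\delta\,\sigma^{d(u,j)/2}\tilde w_j .$$

Sum over $u$ and $j$, and use (5) with the column sums in (d). On a regular block, the new widths $w'$ of any piece satisfy

$$\mathbb E_U\|w'\|_1\le\Gamma:=(\tfrac14+C\delta)\|\tilde w\|_1+C\delta\|w\|_1+C\sum_{j\notin\mathcal C\text{ inactive}}w_j .$$

By Lemma 2, and since $2L/\sqrt\Lambda\le\delta$, we have $\mathbb E\Gamma\le\|w\|_1/3$. The variable $\Gamma$ depends only on the rounding outside the core, so it is independent of $Z$. Thus $\mathbb E(Z\Gamma)\le\|w\|_1/2$.

Count an abandoned list as empty. The sum of all widths in the list is an integer. It is at most $nLM_0$ when the fine rounds begin, and its mean at least halves in each of them. It is therefore non-zero at the end with probability at most $10^{-3}$.

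The number of pieces in fine round $l$, multiplied by $e^{-k\chi l}$, is a supermartingale. By the maximal inequality, the number of pieces ever exceeds $M$ with probability at most $10^{-3}$. Finally, an irregular block occurs with probability at most $J/(nV)\le10^{-3}$. If $k=0$, no box is ever cut. □

### Merging the survivors

A *cycle of order $m$* begins with $2^mJ$ plain blocks, each carrying two independent sets of clocks. At the start of the cycle, every state chooses one set by its own fair coin and uses it throughout these blocks. Coins are drawn only when needed, and calmness refers to both sets. The cycle ends with the $J$ blocks of a fresh compression stage, used only as a random map.

**Lemma 8 (Merging)** *If $2^mJ\ge t_{\rm mix}$, a cycle of order $m$ maps two given states of $\Omega$ to the same state with probability at least $1/(10M)$.*

**Proof** With probability $1/2$, two distinct states choose different clocks. Given the durations, their positions after the plain blocks are then independent, with laws $P$ and $P'$ within $1/4$ of $\pi$. By Lemma 4, the measure $\eta=\min(P,P',\pi)$ gives $\Omega_0$ mass at least $0.49$.

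Independently, with probability at least $0.997$, the compression map has at most $M$ fibres $B_l$ in $\Omega_0$. By the Cauchy–Schwarz inequality, the two positions then share a fibre with probability at least $\sum_l\eta(B_l)^2\ge0.49^2/M$. □

### Proof

Divide the past into *epochs*. Epoch 1 ends at time 0, and epoch $m+1$ ends where epoch $m$ begins. Epoch $m$ starts with a compression stage. If $k\ge1$, this is followed by $M'=\lceil10M\log(1000M^2)\rceil$ cycles of order $m$.

The resulting maps $\Psi_m$ are independent. They preserve $\pi$ because, given the coins and durations, each path is an SSA path. An epoch *coalesces* if its first stage succeeds and all the listed states have merged by its end. Algorithm 10 below stops at the first epoch that coalesces and whose starting boundary is calm.

**Theorem 9 (Perfect sampling)** *For every $K$ and $T$ there is a constant $C$ with the following property. Let a network satisfy (a)–(d), with $V\ge C(k+\log2n)^8$. Given the network, $K$, $T$, $b$ and $\mathcal C$, Algorithm 10 stops almost surely. Its output has exactly the unique stationary distribution $\pi$, and its expected cost is at most*

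$$C\,V^{Ck}\,nV\,(t_{\rm mix}+\log nV).$$

*If $k=0$, the expected cost is at most $CnV\log nV$, and $t_{\rm mix}\le C\log nV$.*

**Proof** *Termination.* Let $m_0$ be the least $m\ge1$ with $2^mJ\ge t_{\rm mix}$, or $m_0=1$ if $k=0$. We claim that an epoch $m\ge m_0$ fails to coalesce with probability at most $0.01$. For $k=0$ this is Lemma 7.

For $k\ge1$, the listed states lie in $\Omega$, so they have $\mu\le2KbV$. By Lemma 4, their images lie in $\Omega$ at the start of every cycle, except with probability $2M'\rho$. By Lemmas 7 and 8, the failure probability is at most

$$0.003+M^2\big(1-1/(10M)\big)^{M'}+2M'\rho\le0.01 .$$

Calmness at different boundaries is dependent, so we assign each violation to the block that causes it. Let $f_m$ be the indicator that epoch $m$ does not coalesce. Let $b_m$ count the boundaries, at or after the end of epoch $m$, whose calmness is violated by one of its blocks. The pairs $(f_m,b_m)$ are independent. A violation at one lag is also a violation at all smaller lags, so

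$$\mathbb P(b_m\ge j)\le\sum_{i\ge0}\rho^{i+j}\le2\rho^j\qquad(j\ge1).$$

It follows that $\mathbb E\,20^{f_m+b_m}\le2$.

Consider the $l$ epochs $m_0,\dots,m_0+l-1$, and define $b^*$ in the same way from all the blocks that precede them. It is independent of these epochs, and $\mathbb E\,20^{b^*}\le2$. If none of these epochs stops the algorithm, then $b^*+\sum(f_m+b_m)\ge l$. Markov's inequality gives

$$\mathbb P(\text{epoch }m_0+l\text{ is reached})\le2\cdot10^{-l}. \tag{8}$$

*Exactness.* Let $X\sim\pi$ be independent of the maps. For every $m'$, the state $\Psi_1\circ\dots\circ\Psi_{m'}(X)$ has law $\pi$. Suppose that the algorithm stops at $m<m'$ and that $\theta^{m'-m-1}\mu(X)\le bV$. By Lemma 4, the path from $X$ enters epoch $m$ in $\Omega_0$. By Lemma 7, it then ends at the output. The probability of this event tends to one as $m'\to\infty$, so the output has law $\pi$.

*Cost.* By Lemmas 4 and 6, the work spent on epoch $m$, including the final forward pass, is bounded by a variable of $L^2$ norm at most $C_\delta nV\,MM'\,2^mJ$. By the Cauchy–Schwarz inequality and (8), the expected total is at most

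$$C_\delta nV\,MM'\,2^{m_0}J\Big(1+\sum_{l\ge0}2^l10^{-l/2}\Big).$$

Since $2^{m_0}J\le2(J+t_{\rm mix})$ and $\delta$ depends only on $K$ and $T$, this is the stated bound. For $k=0$, $M$ and $M'$ are constants and $m_0=1$.

Finally, let $k=0$ and run a path from $\Omega$ together with a stationary path. By Lemma 4, both lie in $\Omega_0$ after $C$ blocks with probability at least $0.99$. One compression stage then merges them with probability at least $0.997$. Hence $t_{\rm mix}\le(C+J)(T+1)$. □

### Algorithm

**Algorithm 10 (Perfect sampling with a core)** *Given a network satisfying the hypotheses of Theorem 9:*

```
m ← 0
loop
  m ← m + 1
  if the start of epoch m is calm then
    S ← Compress(m)
    if Compress succeeded then
      S ← Merge(S, m)
      if S is a single state x then
        return Ψ_1 ∘ … ∘ Ψ_{m−1}(x)
      end if
    end if
  end if
end loop
```

Compress carries the list of boxes through the first stage of epoch $m$. Merge runs the listed states through the cycles of that epoch, if there are any. Every random variable is generated on first use and then stored.

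## Applications of the algorithm

### Monostability: networks of any size

**Corollary 11 (Uniformly monostable networks)** *Fix a function $\gamma(t)$ decreasing to zero. Let a network satisfy (a) and (b), and have an equilibrium $z^*$ with all $\lambda_r(z^*)\ge2/K$. Suppose that $\|\phi_t(z)-z^*\|\le\gamma(t)$ on $\mathcal B$, and that the row and column sums of $|e^{tDF(z^*)}|$ are at most $\gamma(t)$. Then, for $V\ge C\log^8(2n)$, $\pi$ can be sampled exactly at expected cost $CnV\log nV$. The constant depends only on $K$ and $\gamma$.*

**Proof** Assumption (c) holds for large $T$. Choose $t_1$ with $\gamma(t_1)\le1/4$. After a time depending only on $K$ and $\gamma$, every orbit from $\mathcal B$ is so close to $z^*$ that its linearized flow over any interval of length $t_1$ has row and column sums at most $1/2$. The row and column sums of $|D\phi_T|$ therefore tend to zero uniformly. So (d) holds with $k=0$. □

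For a fixed network satisfying (a) and (b), it suffices that a linearly stable equilibrium with positive fluxes attracts $\mathcal B$. No small-gain condition is needed.

The cost has the order of an ordinary burn-in, even for the simplest networks. For $n$ independent reactions $\varnothing\rightleftharpoons S_i$ with unit rate constants, started empty, the total count is Poisson with mean $nV(1-e^{-t})$. It remains distinguishable from stationarity until $t\approx\frac12\log nV$.

### Multistability and oscillation: circuits in a large host

**Corollary 12 (Embedded circuits)** *Let a host network satisfy the hypotheses of Corollary 11. Let a second network on the same species satisfy (a)–(c) with the same $K$ and $b$, and let its rate equation differ from the host's in at most $s$ components. After increasing $T$ by a bounded amount, the second network has a core of size at most $Cs$. The constants depend only on $K$, $T$ and $\gamma$.*

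**Proof** Mark the host by a superscript 0. Take $T$ so large that $|D\phi^0_T|$ has row and column sums at most $1/16$ on $\mathcal B$. Use the union of the two graphs, with $\sigma=(4K)^{-2}$. Let $\mathcal D$ be the set of modified components, and put $f_i=\sigma^{d(i,\mathcal D)}$.

Gronwall's inequality in the $f$-weighted norm gives $|\phi_t(z)-\phi_t^0(z)|\le Cf$ for $t\le T$. The Jacobians along the two orbits therefore differ by at most $Cf_l$ in row $l$. In the same way, both linearized flows have $(i,j)$ entries at most $C\sigma^{d(i,j)}$. Duhamel's formula gives

$$|D\phi_T-D\phi_T^0|_{ij}\le C\sum_l\sigma^{d(i,l)}f_l\,\sigma^{d(l,j)}\le Cf_j^{1/2}\sum_l\sigma^{d(i,l)}\sigma^{d(l,j)/2}.$$

Delete the columns within distance $\ell$ of $\mathcal D$. The remaining row and column sums are at most $C\sigma^{\ell/2}$, which is below $1/16$ for a constant $\ell$. At most $s(2K)^{\ell+1}$ columns have been deleted. □

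In particular, a fixed number of toggle switches or repressilators may be wired into a host of any size, with interactions in both directions. For $V\ge C\log^8(2n)$, the overhead is a polynomial in $V$ that does not depend on $n$.

### Negative feedback: an exponential separation

Consider three genes in a loop, with degradation rates $z_i$ and production rates $f(z_{i-1})$, where

$$f(z)=\frac{13/6}{1+z^2}.$$

This repressilator belongs to the class of [5]. Its dominating process consists of independent immigration-death processes of mean $13V/6$.

**Proposition 13 (Separation)** *For this network and large $V$, Algorithm 10 has expected cost $O(V\log V)$. The bounding chains of the DCFTP-SSA, started at time $-t$, coalesce by time 0 with probability at most $C(1+Vt)e^{-cV}$.*

**Proof** Assumptions (a)–(c) hold with $H=I$ and a large $K$. Also $|f'|\le13\sqrt3/16<1.41$. For $u\in\mathbb R^3$, at most two of the products $u_iu_{i-1}$ are negative, and any two of them share an index. Hence

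$$u^{\mathsf T}DF\,u\le-(1-1.41/\sqrt2)\,\|u\|_2^2 .$$

The flow contracts, so (d) holds with $k=0$ for large $T$.

In the cross-over scheme, the upper chain $X^+$ has birth rates $Vf(X^-_{i-1}/V)$ and the lower chain $X^-$ has birth rates $Vf(X^+_{i-1}/V)$. They start from the dominating process and from zero. While all $X_i^+\ge1.3V$ and all $X_i^-\le0.81V$, the upper birth rates exceed $1.308V$ and the lower ones are below $0.806V$.

Except on an initial event of probability $Ce^{-cV}$, leaving this region requires some $X_i^+$ to cross $[1.3V,1.304V]$ downwards, or some $X_i^-$ to cross $[0.808V,0.81V]$ upwards. Either crossing runs against a fixed bias. By the gambler's ruin bound, each attempt succeeds with probability at most $e^{-cV}$. Attempts begin at rate at most $CV$. □

## Discussion

Proposition 13 shows that the moderate overhead observed in [5] is not a general property of the DCFTP-SSA. The cross-over scheme turns a negative loop into a positive one, which can be bistable when the true system is not. Lemma 6 keeps the signs, so the cost depends on the actual rate equation.

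The theorem has several limitations:

- It is a large-volume result. Assumption (c) excludes single-copy promoters, unless they have been absorbed into compound rate laws.
- The constants are large, and we have not implemented the algorithm.
- A valid core and valid constants must be supplied, and exactness depends on them.
- Networks with many unstable modules have large cores, and the bound is then no better than exhaustive methods.
- A metastable core still makes $t_{\rm mix}$ large.
- As with other CFTP methods, discarding long runs can bias the output.

We do not know whether the factor $V^{Ck}$ can be replaced by a function of $k$ alone, or whether a volume independent of $n$ suffices.

## Conclusion

For sparse, dissipative networks with basal activity and sufficiently large volume, guaranteed stationary sampling requires neither monotonicity nor uni-molecular stoichiometry. Its cost is near-linear in the number of molecules when the rate equation is uniformly monostable. In general, the overhead over an SSA run of length $t_{\rm mix}+\log nV$ is at most $CV^{Ck}$, where $k$ is the size of a core.
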